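\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage[hidelinks]{hyperref}

\newcommand{\M}{\mathcal{M}}
\newcommand{\Mex}{\mathcal{M}_{\mathrm{ex}}}
\newcommand{\dex}{\delta_{\mathrm{ex}}}
\newcommand{\rex}{\rho_{\mathrm{ex}}}
\newcommand{\grad}{\operatorname{grad}}
\newcommand{\Hess}{\operatorname{Hess}}
\newcommand{\inj}{\operatorname{inj}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\intr}{\operatorname{int}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{A Short Convergence Proof of Proximal DCA for Fr\'echet Regression on Riemannian Manifolds}
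\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A Fr\'echet regression fit on a Riemannian manifold minimizes a signed sum of squared distances. Zhou and Uribe proposed a proximal difference-of-convex algorithm, FRIDA, for this problem. Their main theorem states that its accumulation points are stationary and that the shortest of its first $N$ steps has length $O(N^{-1/2})$. Their proof passes through strong geodesic convexity of the subproblems, which they obtain by differentiating the Jacobi equation. We prove the theorem without convexity of the subproblems. Along a geodesic leaving the current iterate, the linearized term is exactly linear and the proximal term is exactly quadratic. Two one-variable Taylor inequalities then show that the steps exist and decrease the objective, and the mean value inequality in one tangent space gives stationarity. The only curvature estimate needed is the classical Hessian comparison theorem. The argument also improves the complexity constant of the inexact method and bounds the gradient norm.
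\end{abstract}

\section{Introduction}

In the Fr\'echet regression model of Petersen and M\"uller~\cite{PM}, the fit at a query point $x\in\mathbb R^q$ is a weighted barycenter of the responses $z_1,\dots,z_m$. When these lie in a Riemannian manifold, computing the fit means solving
\begin{equation}\label{eq:main}
\min_{y\in\Mex} f(y)\triangleq\sum_{i=1}^m w_i(x)\,d^2(y,z_i),
\end{equation}
where $\Mex$ is a closed ball containing the responses. Some weights can be negative, and grouping the terms by sign gives $f=g-h$. On a Hadamard manifold both parts are geodesically convex, so the difference-of-convex (DC) methods of~\cite{SO,BFSS} apply. Under positive curvature neither part need be convex.

Zhou and Uribe~\cite{ZU} treat manifolds of bounded curvature with an algorithm called FRIDA. It linearizes $h$ through the logarithm map, adds a proximal term, and minimizes the resulting model over a small ball, exactly or inexactly. Their main result~\cite[Theorem~4.4]{ZU} gives stationarity of all accumulation points and an explicit complexity bound. Its proof rests on six auxiliary results~\cite[Section~5.1]{ZU}, which are organized around strong geodesic convexity of the model. The hardest one bounds the Hessian of $y\mapsto\langle\xi,\log_p y\rangle$ by estimating the solution of an inhomogeneous Jacobi equation involving the covariant derivative of curvature. Stationarity then comes from a limit argument with parallel transport.

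This paper proves the same theorem, for the same algorithm and parameters, by means of three observations. First, to keep the minimizers of the model off the boundary of the ball, it is enough to compare boundary values with the value at the center. This involves only radial geodesics, along which the second derivative of $\langle\xi,\log_p y\rangle$ is zero. Second, every exact step is therefore a valid inexact step, and one descent estimate serves both methods. Third, if the model is pulled back to the tangent space at the current iterate, its gradient at the origin is the gradient of $f$. The stopping rule then bounds that gradient by a multiple of the step length, and no parallel transport is needed. As a by-product, the inexact method gets the same constant as the exact one, and the hypothesis on the total negative weight can be dropped.

Working in tangent spaces is an established technique. Boumal, Absil, and Cartis~\cite{BAC} derive complexity bounds from regularity of pullbacks. Closest to our argument is the proximal gradient analysis of Huang and Wei~\cite[Lemma~3.1 and Theorem~3.1]{HW}. They use a pulled-back model of the same form and obtain descent without convexity. Their subproblem has a fixed proximal parameter and no ball constraint, it is solved to exact stationarity, and its optimality condition is transported to the next iterate. The tangential majorization--minimization framework of Li et al.~\cite{LBNL} allows constraints and inexact steps, but assumes strongly convex surrogates and summable optimality gaps. Pairing a descent estimate with a relative-error estimate is standard~\cite{ABS}, and Gratton and Toint~\cite{GT} give a simple complexity proof for the Euclidean DC algorithm. From~\cite{ZU} we keep the descent computation for exact steps and the idea of testing boundary points along radial geodesics, where the second-derivative bound was taken from strong convexity. Our proof invokes no result of these papers.

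Section~\ref{sec:background} recalls the comparison theorem, and Section~\ref{sec:problem} lists the assumptions. The algorithm and the theorem appear in Section~\ref{sec:main}, followed by the proof in Section~\ref{sec:analysis}. Section~\ref{sec:analytic}, which that proof does not use, shows that the same estimates also give the rates of~\cite{ZU} in the real-analytic case.

\section{Background and notation}\label{sec:background}

Throughout, $\Omega$ is a smooth, connected, complete Riemannian manifold with distance $d$, open balls $B_s(p)$, and injectivity radius $\inj(p)$. Closed balls are compact by the Hopf--Rinow theorem. If $u\in T_p\Omega$ and $\|u\|<\inj(p)$, then $\log_p(\exp_pu)=u$ and $d(p,\exp_pu)=\|u\|$. We write $\grad$ and $\Hess$ for Riemannian derivatives, and $\nabla$ and $\nabla^2$ for Euclidean derivatives within a fixed tangent space.

\begin{definition}
For $\Lambda_+\ge0$ and $0\le t<\pi/\sqrt{\Lambda_+}$, put $\delta_+(t)\triangleq t\sqrt{\Lambda_+}\cot(t\sqrt{\Lambda_+})$. Here $\pi/0=\infty$, and $\delta_+(t)=1$ when $t\sqrt{\Lambda_+}=0$.
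\end{definition}

The function $\delta_+$ is continuous, nonincreasing, and at most $1$. It is positive for $t<\pi/(2\sqrt{\Lambda_+})$.

\begin{lemma}[Hessian comparison, Theorem~11.7 in~\cite{Lee}]\label{lem:hess}
Suppose that $\sec_\Omega\le\Lambda_+$ and that $t\triangleq d(z,y)<\min\{\inj(z),\pi/\sqrt{\Lambda_+}\}$. Then $d^2(z,\cdot)$ is smooth near $y$, and
\[
\Hess_y d^2(z,\cdot)[v,v]\ge2\delta_+(t)\|v\|^2,\qquad v\in T_y\Omega .
\]
\end{lemma}

The cited form, for $t>0$, is $t\Hess_y d(z,\cdot)[v,v]\ge\delta_+(t)\|v^\perp\|^2$, where $v=v^\parallel+v^\perp$ is the splitting into radial and orthogonal parts. The form above follows from $\frac12\Hess d^2[v,v]=\|v^\parallel\|^2+t\Hess d[v,v]$ and $\delta_+\le1$. At $t=0$ it holds with equality.

\section{Problem Formulation}\label{sec:problem}

Fix the sample and the query point, and write $w_i=w_i(x)$. The weights may be any real numbers, so both global and local Fr\'echet regression are covered. In~\eqref{eq:main} we have $f=g-h$, where
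\[
g\triangleq\sum_{w_i\ge0}w_i\,d^2(\cdot,z_i),\qquad
h\triangleq\sum_{w_i<0}|w_i|\,d^2(\cdot,z_i),\qquad
w_+\triangleq\sum_{w_i\ge0}w_i,\qquad
w_-\triangleq\sum_{w_i<0}|w_i| .
\]
Let $\iota_{s,c}$ be the infimum of $\inj$ over $\overline{B_s(c)}$. We adopt Assumptions~1--4 of~\cite{ZU}. The second is imposed there on the law of the response, so the version below holds for almost every sample.

\begin{assumption}\label{as:curv}
There are constants $\Lambda_\pm\ge0$ with $-\Lambda_-\le\sec_\Omega\le\Lambda_+$.
\end{assumption}

\begin{assumption}\label{as:data}
All responses $z_i$ lie in a ball $B_r(c)$.
\end{assumption}

\begin{assumption}\label{as:ex}
The radius $\rex$ satisfies $r<\rex<\min\{\iota_{r,c},\pi/\sqrt{\Lambda_+}\}-r$.
\end{assumption}

\begin{assumption}\label{as:rho}
The radius $\rho$ satisfies $r<\rho<\min\{\iota_{\rex,c}/2,\ \pi/(2\sqrt{\Lambda_+})\}$.
\end{assumption}

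Set $\Mex\triangleq\overline{B_{\rex}(c)}$, $f_*\triangleq\min_{\Mex}f$, and $\dex\triangleq\delta_+(r+\rex)$. The last constant may be negative. Since $d(z_i,y)\le r+\rex$ for $y\in\Mex$, Lemma~\ref{lem:hess} applies to every summand. Hence $g$ and $h$ are smooth on a neighborhood of $\Mex$, and
\begin{equation}\label{eq:hess}
\Hess g[v,v]\ge2w_+\dex\|v\|^2,\qquad \Hess h[v,v]\ge2w_-\dex\|v\|^2\qquad\text{on }\Mex .
\end{equation}

\section{FRIDA and Main Results}\label{sec:main}

We first recall the algorithm of~\cite{ZU}. Fix $\theta\in(0,1)$ and $\eta_0>0$. For $p\in\intr(\Mex)$, let
\[
r_p\triangleq\min\{\theta\dist(p,\partial\Mex),\rho\},\qquad
\M_p\triangleq\overline{B_{r_p}(p)},\qquad
D_p\triangleq\{u\in T_p\Omega:\|u\|\le r_p\}.
\]
The ball $\M_p$ is connected and misses $\partial\Mex$, so it lies in $\intr(\Mex)$. Because $0<r_p\le\rho<\inj(p)$, the map $\exp_p$ is a diffeomorphism from $D_p$ onto $\M_p$. The model at $p$ is
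\[
\Phi_p(y)\triangleq g(y)-\langle\grad h(p),\log_p y\rangle+\frac{\tau_p}{2}d^2(p,y),\qquad y\in\M_p,
\]
with proximal parameter
\begin{equation}\label{eq:tau}
\tau_p\triangleq\max\left\{\frac{L^\pm_{\log}(r_p)\|\grad h(p)\|-2w_+\dex}{\delta_+(r_p)}+\frac{2\|\grad f(p)\|}{\delta_+(r_p)\,r_p}+\eta_0,\ \ 1-2w_-\dex,\ \ 1\right\}.
\end{equation}
All we use about $L^\pm_{\log}$ is that it is continuous and nonnegative on $(0,\rho]$. This is clear from its definition,
\[
L^\pm_{\log}(t)\triangleq\Bigl(\frac{t\sqrt{\Lambda_+}}{\sin(t\sqrt{\Lambda_+})}\Bigr)^{3}
\Bigl[\tfrac16L_Rt^2b_-(t)^3+\tfrac56c_n\Lambda_0\,t\,b_-(t)^2\cosh(t\sqrt{\Lambda_-})\Bigr],
\]
where $b_-(t)\triangleq\sinh(t\sqrt{\Lambda_-})/(t\sqrt{\Lambda_-})$, quotients $0/0$ are read as $1$, and $L_R,c_n,\Lambda_0\ge0$ are constants describing the curvature tensor and its covariant derivative on $\Mex$.

\begin{algorithm}[ht]
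\caption{FRIDA (Zhou and Uribe~\cite{ZU})}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $y_0\in\intr(\Mex)$, $\zeta=1/4$, and summable tolerances $\epsilon_k>0$.
\FOR{$k=0,1,2,\dots$}
\STATE Put $p=y_k$ and use one of the following two rules.
\STATE \textbf{Exact step:} let $y_{k+1}$ minimize $\Phi_p$ over $\M_p$.
\STATE \textbf{Inexact step:} let $y_{k+1}$ be any $y\in\M_p$ with
\[
\Phi_p(y)\le\Phi_p(p)\qquad\text{and}\qquad\|\grad\Phi_p(y)\|\le\min\{\epsilon_k,\zeta\,d(p,y)\}.
\]
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:curv}--\ref{as:rho}, let $y_0\in\intr(\Mex)$ satisfy $f(y_0)<\min_{\partial\Mex}f$. Then exact and inexact steps exist at every iteration of Algorithm~\ref{alg}. Every sequence $\{y_k\}$ it can generate has the following properties, where $d_k\triangleq d(y_k,y_{k+1})$.
\begin{enumerate}
\item The sequence stays in a compact subset of $\intr(\Mex)$, and so has an accumulation point there.
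\item There is a constant $C>0$ with $\|\grad f(y_k)\|\le Cd_k$ for all $k$, and $d_k\to0$. In particular, $\grad f(\bar y)=0$ at every accumulation point $\bar y$.
\item For every $N\ge0$,
\[
\min_{0\le k\le N}d_k\le\sqrt{\frac{f(y_0)-f_*}{\kappa(N+1)}},\qquad\kappa=\frac12 .
\]
\end{enumerate}
\end{theorem}

This contains~\cite[Theorem~4.4]{ZU}. That statement also assumes $w_-<(\rex-r)/(2r)$, has the weaker constant $\kappa=1/4$ for inexact steps, and does not include the gradient bound. Theorem~\ref{thm:main} holds for any choice of minimizer in the exact step, so uniqueness of the minimizer is never needed.

\section{Convergence Analysis}\label{sec:analysis}

We bound the model from below twice. The Taylor inequality for $g$ shows that steps exist, and the one for $h$ shows that they decrease $f$. The theorem then follows by summation and the mean value inequality.

\subsection{The Subproblem Along Radial Geodesics}

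The parameter $\tau_p$ is a positive continuous function of $p\in\intr(\Mex)$, and
\begin{equation}\label{eq:tauprop}
\frac{\tau_p}{2}+w_+\dex>\frac{\|\grad f(p)\|}{r_p},\qquad\qquad \frac{\tau_p}{2}+w_-\dex\ge\frac12 .
\end{equation}
Indeed, $0<\delta_+(r_p)\le1$, so the first entry of~\eqref{eq:tau} gives $\tau_p\ge\delta_+(r_p)\tau_p>-2w_+\dex+2\|\grad f(p)\|/r_p$. The second entry gives the other inequality.

For $u\in D_p$, define the pulled-back model
\begin{equation}\label{eq:Q}
Q_p(u)\triangleq\Phi_p(\exp_pu)-\Phi_p(p)=g(\exp_pu)-g(p)-\langle\grad h(p),u\rangle+\frac{\tau_p}{2}\|u\|^2 .
\end{equation}

\begin{lemma}\label{lem:step}
Let Assumptions~\ref{as:curv}--\ref{as:rho} hold, let $p\in\intr(\Mex)$, and let $y\in\M_p$ satisfy $\Phi_p(y)\le\Phi_p(p)$. Then
\[
d(p,y)<r_p\qquad\text{and}\qquad f(y)\le f(p)-\tfrac12d^2(p,y).
\]
\end{lemma}

\begin{proof}
Write $y=\exp_pu$ with $u\in D_p$, so that $\|u\|=d(p,y)$ and $Q_p(u)\le0$. The geodesic $t\mapsto\exp_p(tu)$, $0\le t\le1$, stays in $\Mex$. Taylor's formula along it and~\eqref{eq:hess} give
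\begin{align*}
g(y)-g(p)&\ge\langle\grad g(p),u\rangle+w_+\dex\|u\|^2,\\
h(y)-h(p)&\ge\langle\grad h(p),u\rangle+w_-\dex\|u\|^2 .
\end{align*}
Substituting these into~\eqref{eq:Q}, one at a time, yields
\begin{align*}
0\ge Q_p(u)&\ge-\|\grad f(p)\|\,\|u\|+\Bigl(\frac{\tau_p}{2}+w_+\dex\Bigr)\|u\|^2,\\
0\ge Q_p(u)&\ge f(y)-f(p)+\Bigl(\frac{\tau_p}{2}+w_-\dex\Bigr)\|u\|^2 .
\end{align*}
By~\eqref{eq:tauprop}, the first line rules out $\|u\|=r_p$, and the second gives the stated decrease.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
\emph{Existence of steps.} Let $p\in\intr(\Mex)$. The model $\Phi_p$ attains its minimum on the compact ball $\M_p$. Any minimizer $y$ has $\Phi_p(y)\le\Phi_p(p)$, so it lies in the open ball by Lemma~\ref{lem:step}, and hence $\grad\Phi_p(y)=0$. Thus exact steps exist, and each of them is also an inexact step. Since $\M_p\subset\intr(\Mex)$, the iteration continues indefinitely, and we only need to treat inexact steps.

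\emph{Parts 1 and 3.} Lemma~\ref{lem:step} gives
\begin{equation}\label{eq:descent}
f(y_k)-f(y_{k+1})\ge\tfrac12d_k^2,\qquad k\ge0 .
\end{equation}
All iterates therefore lie in the compact set $\mathcal S_0\triangleq\{y\in\Mex:f(y)\le f(y_0)\}$, which misses $\partial\Mex$ by the hypothesis on $y_0$. This is part~1. Summing~\eqref{eq:descent} gives $\sum_{k=0}^Nd_k^2\le2(f(y_0)-f_*)$ for every $N$, which proves part~3 and shows that $d_k\to0$.

\emph{Part 2.} The set $\{(p,u):p\in\mathcal S_0,\ u\in D_p\}$ is compact in $T\Omega$, and $\exp$ maps it into $\intr(\Mex)$, where $g$ is smooth. The operators
\[
(d\exp_p)_u\qquad\text{and}\qquad\nabla^2Q_p(u)=\nabla^2(g\circ\exp_p)(u)+\tau_pI
\]
depend continuously on $(p,u)$ in this set, so their norms are bounded there by some $L>0$. Now take $p=y_k$ and $u=\log_p y_{k+1}$. By~\eqref{eq:Q} we have $\nabla Q_p(0)=\grad f(p)$. By the chain rule and the stopping rule,
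\[
\|\nabla Q_p(u)\|\le L\|\grad\Phi_p(y_{k+1})\|\le L\zeta d_k .
\]
The mean value inequality on the segment from $0$ to $u$ in $D_p$ now gives
\begin{equation}\label{eq:relerr}
\|\grad f(y_k)\|=\|\nabla Q_p(0)\|\le\|\nabla Q_p(u)\|+L\|u\|\le Cd_k,\qquad C\triangleq(1+\zeta)L .
\end{equation}
Hence $\|\grad f(y_k)\|\to0$, and by continuity $\grad f$ vanishes at every accumulation point.
\end{proof}

\begin{remark}[What the proof uses]\label{rem:uses}
The constant $L$ only has to be finite. It does not have to be dominated by $\tau_p$, and it does not enter part~3, which is why no quantitative estimate of the derivatives of $\exp$ or $\log$ is required. Of $\tau_p$ we used only positivity, continuity, and~\eqref{eq:tauprop}. The theorem therefore also holds with
\[
\tau_p=\max\bigl\{2\|\grad f(p)\|/r_p-2w_+\dex+\eta_0,\ \ 1-2w_-\dex,\ \ 1\bigr\},
\]
which involves no curvature constant other than $\Lambda_+$. The lower curvature bound, the tolerances $\epsilon_k$, and the particular value of $\zeta$ play no role either. The larger parameter~\eqref{eq:tau} was designed to make the subproblems strongly convex~\cite[Proposition~5.4]{ZU}. That is a separate result, useful for the inner solver, which we neither use nor reprove.
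\end{remark}

\section{Improved rates on real-analytic manifolds}\label{sec:analytic}

The Jacobi-field estimate appears a second time in~\cite{ZU}, in the derivation of the convergence rates of Theorem~6.3 there. It can be avoided here too. Inequalities~\eqref{eq:descent} and~\eqref{eq:relerr} are what the arguments of Absil, Mahony, and Andrews~\cite{AMA} and of Attouch and Bolte~\cite{AB} require, and we include those arguments for completeness.

Suppose that $\Omega$ and its metric are real analytic. Then each $\exp_{z_i}$ and its local inverse are analytic, so $f=\sum_iw_i\|\log_{z_i}(\cdot)\|^2$ is analytic on $\intr(\Mex)$. For each $y_\star\in\intr(\Mex)$, the \L ojasiewicz gradient inequality~\cite{Loj}, read in a chart, provides $\lambda,\varepsilon>0$ and $\vartheta\in[0,1)$ such that
\begin{equation}\label{eq:loj}
\|\grad f(y)\|\ge\lambda\,(f(y)-f(y_\star))^\vartheta\qquad\text{whenever }y\in B_\varepsilon(y_\star)\text{ and }f(y)>f(y_\star).
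\end{equation}

\begin{corollary}
In the setting of Theorem~\ref{thm:main}, let $\Omega$ and its metric be real analytic. Then $y_k$ converges to a stationary point $y_\star$. If~\eqref{eq:loj} holds at $y_\star$ with exponent $\vartheta$, the convergence is finite for $\vartheta=0$ and $R$-linear for $\vartheta\in(0,1/2]$, while $d(y_k,y_\star)=O\bigl(k^{-(1-\vartheta)/(2\vartheta-1)}\bigr)$ for $\vartheta\in(1/2,1)$.
\end{corollary}

\begin{proof}
Let $y_\star$ be an accumulation point. It is interior and stationary, and $e_k\triangleq f(y_k)-f(y_\star)$ decreases to $0$. If some $e_k$ vanishes, the sequence is constant from then on by~\eqref{eq:descent}. So assume that all $e_k$ are positive, and put $a\triangleq\lambda/C$. Whenever $y_k\in B_\varepsilon(y_\star)$, inequalities~\eqref{eq:relerr} and~\eqref{eq:loj} give $d_k\ge ae_k^\vartheta$, and~\eqref{eq:descent} then gives
\begin{equation}\label{eq:rec}
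e_k-e_{k+1}\ge\frac a2\,e_k^\vartheta d_k\ge\frac{a^2}{2}\,e_k^{2\vartheta}.
\end{equation}
The function $\varphi(s)\triangleq2s^{1-\vartheta}/(a(1-\vartheta))$ is concave, so for such $k$,
\[
d_k\le\varphi'(e_k)(e_k-e_{k+1})\le\varphi(e_k)-\varphi(e_{k+1}).
\]
Choose $k_0$ with $d(y_{k_0},y_\star)+\varphi(e_{k_0})<\varepsilon$. By induction and telescoping, $y_k\in B_\varepsilon(y_\star)$ for all $k\ge k_0$, and $\sum_{j\ge k}d_j\le\varphi(e_k)$. Hence $y_k\to y_\star$, and $d(y_k,y_\star)\le\varphi(e_k)$ for $k\ge k_0$.

It remains to estimate $e_k$ from~\eqref{eq:rec}. For $\vartheta=0$, that inequality contradicts $e_k\to0$, so the sequence must be eventually constant. For $\vartheta\in(0,1/2]$, it gives $e_{k+1}\le(1-a^2/2)e_k$ once $e_k\le1$. For $\vartheta>1/2$, convexity of $s\mapsto s^{1-2\vartheta}$ gives $e_{k+1}^{1-2\vartheta}-e_k^{1-2\vartheta}\ge(2\vartheta-1)a^2/2$, so $e_k=O(k^{-1/(2\vartheta-1)})$. Substituting into $\varphi$ yields the rates.
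\end{proof}

\section{Conclusions}

The convergence theorem for FRIDA follows from Hessian comparison along radial geodesics and one application of the mean value inequality. The exact and inexact methods share a single proof and the constant $\kappa=1/2$, and both satisfy $\min_{k\le N}\|\grad f(y_k)\|=O((N+1)^{-1/2})$. The constant in this last bound comes from compactness and is not explicit. As in~\cite{ZU}, the bounds count outer iterations. The cost of solving the subproblems with the smaller parameter of Remark~\ref{rem:uses} remains to be studied.

\end{document}
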